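# Asset-liability management with fixed-term securities: a short proof and a corrected capital threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of Havrylenko (2025), in which an investor trades in a Black–Scholes market, buys a fixed-term asset whose payoff depends on the same Brownian motion, and keeps consumption and terminal wealth above given floors. The main result of that paper builds the optimal strategy from a consumption subproblem and a wealth subproblem. We give a short proof under its utility and integrability assumptions, including the tacit assumption that the value functions are finite. One inequality reduces all three problems to maximizing a continuous function of two parameters on a compact set. One constant in the original statement, the minimal capital for the terminal guarantee, is wrong when the fixed-term asset costs less than its replication price. We correct it and determine exactly when the uncorrected statement holds.

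## 1 Introduction

**Motivation.** Havrylenko (2025), cited below as [H], combines a buy-and-hold asset with floors on consumption and terminal wealth. Its main result, Proposition 3.9, says that the investor should divide the initial capital between two subproblems by comparing their marginal values, and then add their solutions. The proof passes through eight preliminary statements and several auxiliary optimization problems.

**Goal.** We want a direct proof of this result that also solves both subproblems and quotes no theorem on portfolio optimization (PO).

**Literature overview.** Two lines of work supply our tools and our model.

*PO with constraints on wealth and consumption.* The martingale approach, with one Lagrange multiplier for consumption and terminal wealth, goes back to Karatzas et al. (1987) and Cox and Huang (1989). See also Chapter 3 of Karatzas and Shreve (1998). Floors are treated by Teplá (2001), El Karoui et al. (2005), Korn (2005), and Lakner and Nygren (2006). From this literature we take the budget constraint, the truncation of inverse marginal utility at a floor, and verification by a tangent inequality. The division of capital in [H] follows Lakner and Nygren (2006).

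*PO with liquid and fixed-term assets.* Desmettre and Seifried (2016) introduce the model of a fixed-term asset used here. The idea of first holding the illiquid position fixed comes from their paper. Siorpaes (2012) studies static positions in semimartingale markets by duality. He assumes arbitrage-free prices and allows negative liquid wealth, so his setting differs from ours. We know of no proof of the result of [H] other than the original one.

**Contribution.** We write down candidate strategies indexed by the illiquid position and one multiplier. Every feasible strategy is dominated by a candidate that uses the whole budget, and the parameters of these candidates form a compact set. This solves the main problem and both subproblems at once. The optimal division of capital is then read off from the solution.

Proposition 3.9 of [H] is false as printed. It takes the discounted guarantee as the minimal capital of the wealth subproblem, but an underpriced fixed-term asset makes the guarantee cheaper. We prove all six of its assertions with the correct threshold, for every feasible initial capital. This gives the printed statement in every case where that statement is true.

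**Paper structure.** Section 2 sets up the model, and Section 3 states the solution. Section 4 compares the two thresholds, Section 5 allows several fixed-term assets, and Section 6 concludes. Appendix A contains the entire proof of the main result. Appendix B proves the comparison in Section 4.

## 2 Portfolio optimization framework

Let $W$ be a Brownian motion on $[0,T]$ with augmented natural filtration $(\mathcal F(t))$. The liquid market has a bank account with rate $r>0$ and a stock with drift $\mu\in\mathbb R$ and volatility $\sigma>0$. With $\gamma:=(\mu-r)/\sigma$, the pricing kernel is
$$Z(t):=\exp\big(-(r+\gamma^2/2)t-\gamma W(t)\big).$$

The fixed-term asset is available only at time $0$, at the price $F_0>0$. At time $T$ it pays an $\mathcal F(T)$-measurable amount $F>0$. We place no restriction on its replication price
$$q:=\mathbb E[Z(T)F]\in(0,\infty].$$

A *strategy with capital $v$* consists of a position $\psi\in[0,v/F_0]$ in this asset, a consumption rate $c\ge0$, and an amount $\varphi$ held in the stock. Both processes are progressively measurable, and $\int_0^T(c+\varphi^2)\,dt<\infty$ a.s. The liquid wealth
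$$dX=(rX-c)\,dt+\sigma\varphi\,(\gamma\,dt+dW),\qquad X(0)=v-\psi F_0, \tag{2.1}$$
must stay non-negative. Total terminal wealth is $V:=X(T)+\psi F$. We identify strategies that agree up to null sets. Since (2.1) is linear, strategies can be added and averaged, together with their capitals.

[H] uses the proportion $\pi=\varphi/X$, which we set to $0$ where $X=0$. The two descriptions are equivalent. Indeed, $ZX$ is a non-negative supermartingale by (A.1) below, so $X$, $\varphi$ and $c$ vanish after the first zero of $X$. Before that time $\pi$ is locally square integrable, and the linear wealth equation written in terms of $\pi$ determines $X$.

The utilities $U_1(t,\cdot)$ and $U_2$ are strictly increasing, strictly concave and continuously differentiable on $(0,\infty)$. Their derivatives decrease from $\infty$ to $0$, and $U_1$ is measurable in $t$. Given floors $\underline c>0$ and $\underline V>0$, we consider three problems over the strategies with capital $v$:
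$$
\begin{aligned}
(P_0)\quad&\max\ \mathbb E\Big[\int_0^TU_1(t,c(t))\,dt+U_2(V)\Big] &&\text{s.t. } c\ge\underline c,\ V\ge\underline V;\\
(P_1)\quad&\max\ \mathbb E\Big[\int_0^TU_1(t,c(t))\,dt\Big] &&\text{s.t. } c\ge\underline c;\\
(P_2)\quad&\max\ \mathbb E\big[U_2(V)\big] &&\text{s.t. } V\ge\underline V.
\end{aligned}
$$
Here $(P_0)$ is the main problem. We write $\mathcal V_i(v)$ for the supremum in $(P_i)$.

Define
$$I_1(t,y):=\max\{\underline c,\,(U_1'(t,\cdot))^{-1}(y)\},\qquad I_2(y):=(U_2')^{-1}(y).$$
These functions extend continuously to $y=\infty$, with $I_1(t,\infty)=\underline c$ and $I_2(\infty)=0$. Throughout the paper we assume:

**(A1)** $\mathbb E\int_0^TZ(t)I_1(t,\lambda Z(t))\,dt$ and $\mathbb E[Z(T)I_2(\lambda Z(T))]$ are finite for all $\lambda>0$.

**(A2)** $\int_0^T|U_1(t,\underline c)|\,dt<\infty$, and $\mathcal V_1,\mathcal V_2$ are finite at every feasible capital.

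Assumption (A1) consists of conditions (3.2) and (3.14) of [H]. Assumption (A2) is tacit in [H], whose statement involves the derivatives of these value functions.

## 3 Methodology for deriving optimal strategies

### 3.1 Candidate strategies

We start with the classical description of what a given capital can finance.

**Lemma 3.1** (Budget constraint and replication). Every strategy with capital $v$ and terminal liquid wealth $\xi=X(T)$ satisfies
$$\psi F_0+\mathbb E\Big[\int_0^TZ(t)c(t)\,dt+Z(T)\xi\Big]\le v. \tag{3.1}$$
Conversely, suppose that $\psi\ge0$, a progressively measurable $c\ge0$ and an $\mathcal F(T)$-measurable $\xi\ge0$ give equality in (3.1). Then exactly one strategy with capital $v$ realizes $(\psi,c,\xi)$. Its liquid wealth is
$$X(t)=\frac1{Z(t)}\,\mathbb E\Big[\int_t^TZ(s)c(s)\,ds+Z(T)\xi\,\Big|\,\mathcal F(t)\Big]. \tag{3.2}$$

The conditions $V\ge\underline V$ and $X(T)\ge0$ together form the single floor $V\ge\max\{\underline V,\psi F\}$. For $\psi\ge0$ and $\lambda\in(0,\infty]$ we therefore set
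$$c_\lambda(t):=I_1(t,\lambda Z(t)),\qquad V_{\psi,\lambda}:=\max\{\underline V,\ \psi F,\ I_2(\lambda Z(T))\}. \tag{3.3}$$
The value $\lambda=\infty$ gives the floors themselves. The associated costs and utilities are
$$
\begin{aligned}
C_1(\psi,\lambda)&:=\mathbb E\int_0^TZ(t)c_\lambda(t)\,dt, & J_1(\psi,\lambda)&:=\mathbb E\int_0^TU_1(t,c_\lambda(t))\,dt,\\
C_2(\psi,\lambda)&:=\psi F_0+\mathbb E\big[Z(T)(V_{\psi,\lambda}-\psi F)\big], & J_2(\psi,\lambda)&:=\mathbb E\big[U_2(V_{\psi,\lambda})\big],\\
C_0&:=C_1+C_2, & J_0&:=J_1+J_2.
\end{aligned} \tag{3.4}
$$
The functions $C_1$ and $J_1$ do not depend on $\psi$.

The costs are finite by (A1). Lemma 3.1 thus provides three *candidates*:

- $s_1(\psi,\lambda)$, which realizes $(0,c_\lambda,0)$;
- $s_2(\psi,\lambda)$, which realizes $(\psi,0,V_{\psi,\lambda}-\psi F)$;
- their sum $s_0(\psi,\lambda)$.

The candidate $s_i$ is feasible for $(P_i)$ with capital $C_i$. Its utility is $J_i$, which is finite by (A2).

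### 3.2 Maximization of utility subject to lower-bound constraints

Put $v_i^{\min}:=\min_{\psi\ge0}C_i(\psi,\infty)$. Explicitly,
$$v_1^{\min}=\underline c\,\frac{1-e^{-rT}}r,\qquad v_2^{\min}=\min_{\psi\ge0}\Big\{\psi F_0+\mathbb E\big[Z(T)(\underline V-\psi F)^+\big]\Big\}, \tag{3.5}$$
and $v_0^{\min}=v_1^{\min}+v_2^{\min}$. The minimum exists because the expression in braces is continuous and at least $\psi F_0$.

**Proposition 3.2** (Solution to all three problems). Assume (A1) and (A2), and let $i\in\{0,1,2\}$. Problem $(P_i)$ with capital $v$ is feasible if and only if $v\ge v_i^{\min}$. In that case $J_i$ attains its maximum on
$$K_i(v):=\{(\psi,\lambda)\in[0,v/F_0]\times(0,\infty]:\ C_i(\psi,\lambda)=v\},$$
and the solutions of $(P_i)$ are exactly the candidates $s_i(\psi,\lambda)$ at the maximizers. The optimal $c$ and $V$ are unique. If $q\ne F_0$, the whole strategy is unique.

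**Remark.** This contains the subproblem formulas of [H]. Optimal consumption and wealth are given by (3.3) and (3.2). The identity
$$V_{\psi,\lambda}-\psi F=(\underline V-\psi F)^++\big(I_2(\lambda Z(T))-\max\{\underline V,\psi F\}\big)^+$$
separates the liquid portfolio of $s_2$ into the put and the auxiliary portfolio used there. If $X(t)=g(t,W(t))$ with $g\in C^{1,2}$, Itô's formula gives $\varphi=\partial_wg/\sigma$.

For fixed $\psi$ with $C_i(\psi,\infty)<v$, the multiplier is also unique. Two multipliers with the same cost give ordered, hence equal, payoffs. On the non-null set where such a payoff exceeds its floor, its marginal utility equals $\lambda Z$ and so determines $\lambda$.

When $q=F_0$, the position $\psi$ need not be unique. For example, $F=F_0e^{rT}$ can replace part of the bank account.

### 3.3 Solution to the main problem in terms of the subproblems

The following is Proposition 3.9 of [H], including the rule for dividing the capital, with $v_2^{\min}$ given by (3.5).

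**Proposition 3.3** (Solution to the main problem). Assume (A1), (A2) and $v_0\ge v_0^{\min}$. The function
$$G(u):=\mathcal V_1(u)+\mathcal V_2(v_0-u),\qquad u\in\Lambda:=[v_1^{\min},\,v_0-v_2^{\min}],$$
is concave and has a unique maximizer $v_1^*$, namely the cost of the optimal consumption in $(P_0)$. If $\bar v_1$ solves $\mathcal V_1'(\bar v_1)=\mathcal V_2'(v_0-\bar v_1)$, then
$$v_1^*=\min\big\{\max\{\bar v_1,v_1^{\min}\},\ v_0-v_2^{\min}\big\}. \tag{3.6}$$

Put $v_2^*:=v_0-v_1^*$. The solutions of $(P_0)$ with capital $v_0$ are exactly the sums of a solution of $(P_1)$ with capital $v_1^*$ and a solution of $(P_2)$ with capital $v_2^*$. Marking these two solutions by subscripts, we have:

(i) $\mathcal V_0(v_0)=\mathcal V_1(v_1^*)+\mathcal V_2(v_2^*)$;

(ii) $X^*=X_1^*+X_2^*$;

(iii) $c^*=c_1^*$;

(iv) $\psi^*=\psi_2^*$;

(v) $\pi^*=(\pi_1^*X_1^*+\pi_2^*X_2^*)/X^*$, with $0/0:=0$;

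(vi) $V^*=V_2^*=X_2^*(T)+\psi^*F$.

**Remark.** [H] presupposes that the derivatives and the root $\bar v_1$ exist. Here they are needed only to write down (3.6). That formula also holds if $\bar v_1$ is a critical point of a concave extension of $G$ beyond $\Lambda$.

### 3.4 Summary of the methodology and comparison with the original proof

To solve $(P_0)$, maximize $J_0$ on $K_0(v_0)$ and replicate the resulting candidate by (3.2). The costs $C_1$ and $C_2$ of its two parts are the optimal division of capital.

The proof in [H] works upward from the subproblems. It imports Proposition 3.1 of Lakner and Nygren (2006), Theorem 3 of Korn (2005) on random utilities, and an analogue of Lemma A.3 of Desmettre and Seifried (2016). It also uses a change of numéraire and second derivatives of the value functions. Our proof needs none of these. Apart from elementary analysis and basic martingale theory, it uses Itô's formula and Brownian martingale representation.

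## 4 Comparison with the original capital threshold

[H] uses $\hat v:=e^{-rT}\underline V$ in place of $v_2^{\min}$. Its rule therefore assigns to consumption the maximizer of $G$ on $[v_1^{\min},v_0-\hat v]$. We call this the *printed division*.

The discrepancy arises in the proof of Lemma 3.5 of [H]. The change of numéraire there treats a measure of total mass $e^{rT}q/F_0$ as a probability measure.

**Corollary 4.1** (Validity of the printed statement). Assume (A1), (A2) and $v_0\ge v_1^{\min}+\hat v$.

(a) We have $v_2^{\min}\le\hat v$, with equality if and only if $q\le F_0$.

(b) Assertions (i)–(vi) hold for the printed division if and only if $v_2^*\ge\hat v$. In particular, they hold if $q\le F_0$.

(c) If $q>F_0$, $\gamma\ne0$ and $v_0=v_1^{\min}+\hat v$, then assertion (i) fails for the printed division.

**Example.** The failure can be seen in closed form. Let $\mu=r$ and $A:=(1-e^{-rT})/r$, and take
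$$U_1(t,x)=e^{-rt}\log x,\quad U_2(x)=A\log x,\quad \underline c=1/A,\quad \underline V=4e^{rT},\quad F_0=1,\quad F=2e^{rT}.$$
Then $v_1^{\min}=1$, $v_2^{\min}=2$ and $\hat v=4$.

With capital $u$, the candidate for $(P_1)$ consumes at the constant rate $u/A$. A candidate for $(P_2)$ pays $e^{rT}(u+\psi)$, which is largest at $\psi=u$. Hence
$$\mathcal V_1(u)=A\log(u/A)\quad(u\ge1),\qquad \mathcal V_2(u)=A\log(2e^{rT}u)\quad(u\ge2).$$
For $v_0=6$ we get $\bar v_1=3$, and the optimal division is $(3,3)$. The printed division is $(2,4)$, which loses $A\log(9/8)$ in utility.

## 5 Extension of the financial market

Section 5 of [H] suggests allowing finitely many fixed-term assets. Suppose that each has a positive price and a positive $\mathcal F(T)$-measurable payoff, and that (A1) and (A2) hold. Read $\psi F$ and $\psi F_0$ as scalar products, and replace $[0,v/F_0]$ by the compact set $\{\psi\ge0:\psi F_0\le v\}$. With bounds on $\psi$ read componentwise, Appendix A proves Propositions 3.2 and 3.3 in this market too. The only assertion to omit is the uniqueness criterion involving $q$.

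## 6 Conclusion

Under (A1) and (A2), the problem of [H] and its two subproblems each reduce to a compact maximization in two parameters. The decomposition follows because the costs and utilities of the candidates add. If the fixed-term asset costs less than its replication price, it lowers the capital needed for the guarantee, and the rule for dividing capital must use the threshold (3.5).

## A Proofs for Section 3

*Proof of Lemma 3.1.* For any strategy, Itô's formula gives
$$M(t):=Z(t)X(t)+\int_0^tZc\,ds=v-\psi F_0+\int_0^tZ(\sigma\varphi-\gamma X)\,dW. \tag{A.1}$$
Thus $M$ is a non-negative local martingale and hence a supermartingale, which proves (3.1). If equality holds, $M$ is a martingale. This forces (3.2) and so determines $\varphi$.

For existence, define $X\ge0$ by (3.2), so that $X(0)=v-\psi F_0$ and $X(T)=\xi$. Then $M:=ZX+\int_0^\cdot Zc\,ds$ is a martingale. Every martingale of the Brownian filtration has a version $M(0)+\int_0^\cdot\eta\,dW$ with $\eta$ predictable and $\int_0^T\eta^2dt<\infty$ a.s. (Revuz and Yor, 1999, Theorem V.3.4). Set $\varphi:=(\eta/Z+\gamma X)/\sigma$. Itô's formula applied to $X=(M-\int_0^\cdot Zc\,ds)/Z$ gives (2.1). ∎

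*Proof of Proposition 3.2.*

*Step 1: there is a best candidate.* The payoffs (3.3) are continuous in $(\psi,\lambda)$, including at $\lambda=\infty$. For $\psi\le a$ and $\lambda\ge\ell>0$ they satisfy
$$\underline c\le c_\lambda\le c_\ell,\qquad \underline V\le V_{\psi,\lambda}\le V_{a,\ell},\qquad 0\le V_{\psi,\lambda}-\psi F\le V_{0,\ell}.$$
All costs and utilities in (3.4) are finite, so they are continuous by dominated convergence. As $\lambda\downarrow0$, monotone convergence gives $C_1\to\infty$ and
$$\inf_{\psi\le a}C_2(\psi,\lambda)\ge\mathbb E\big[Z(T)\big(I_2(\lambda Z(T))-aF\big)^+\big]\to\infty.$$
Hence $K_i(v)$ is a closed subset of some $[0,v/F_0]\times[\ell,\infty]$, and is compact. The intermediate value theorem also shows, for $\psi\in[0,v/F_0]$, that
$$C_i(\psi,\infty)\le v\quad\Longrightarrow\quad(\psi,\lambda)\in K_i(v)\ \text{ for some }\lambda. \tag{A.2}$$
So if $v\ge v_i^{\min}$, then $K_i(v)$ is non-empty, $(P_i)$ is feasible, and $J_i$ attains its maximum on $K_i(v)$.

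*Step 2: every feasible strategy is dominated by a candidate.* Let $U$ be one of our utilities, let $b,y>0$, and put $x^*:=\max\{b,(U')^{-1}(y)\}$. Then
$$U(x)-U(x^*)<y\,(x-x^*)\qquad\text{for all }x\ge b,\ x\ne x^*. \tag{A.3}$$
Indeed, the left side is less than $U'(x^*)(x-x^*)$. Either $U'(x^*)=y$, or else $U'(x^*)<y$ and $x>x^*=b$.

Take a feasible strategy for $(P_i)$ with capital $v$, position $\psi$, consumption $c$ and total terminal wealth $V$. In this step, omit the relations for $V$ if $i=1$ and those for $c$ if $i=2$. Let $C$ and $J$ be the expressions $C_i$ and $J_i$ in (3.4), with $(c,V)$ in place of $(c_\lambda,V_{\psi,\lambda})$. Feasibility gives $c\ge c_\infty$ and $V\ge V_{\psi,\infty}$. Together with (3.1), this yields
$$v_i^{\min}\le C_i(\psi,\infty)\le C\le v. \tag{A.4}$$
This proves the remaining half of the feasibility claim. By (A.2), choose $\lambda$ with $C_i(\psi,\lambda)=v$.

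If $\lambda=\infty$, then (A.4) forces $c=c_\infty$ and $V=V_{\psi,\infty}$. If $\lambda<\infty$, apply (A.3) to $c(t)$ with $b=\underline c$ and $y=\lambda Z(t)$. Apply it also to $V$ with $b=\max\{\underline V,\psi F\}$ and $y=\lambda Z(T)$. Integration gives
$$J-J_i(\psi,\lambda)\le\lambda\,(C-v)\le0.$$
In both cases $J\le J_i(\psi,\lambda)$, and equality requires $c=c_\lambda$, $V=V_{\psi,\lambda}$ and $C=v$.

When $C=v$, the terms of (3.1) not counted in $C$ must vanish. So in the case of equality, Lemma 3.1 identifies the strategy as $s_i(\psi,\lambda)$. With Step 1, this shows that the solutions are exactly the best candidates.

*Step 3: uniqueness.* The average of two solutions is feasible. By strict concavity they have the same $c$ and $V$; note that $V=0$ for solutions of $(P_1)$ and $c=0$ for solutions of $(P_2)$. Both solutions give equality in (3.1). If their positions $\psi,\psi'$ differ, subtraction yields $(\psi-\psi')F_0=(\psi-\psi')q$, so $q=F_0$. ∎

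*Proof of Proposition 3.3.* Take any solution of $(P_0)$. By Proposition 3.2 it has the form $s_1(\psi,\lambda)+s_2(\psi,\lambda)$. Put $v_i^*:=C_i(\psi,\lambda)$ for $i=1,2$. Then $v_1^*+v_2^*=v_0$ and $v_1^*\in\Lambda$. Since optimal consumption is unique, $v_1^*$ does not depend on the chosen solution.

For $u\in\Lambda$, take solutions of $(P_1)$ and $(P_2)$ with capitals $u$ and $v_0-u$. The first leaves no terminal wealth, and the second consumes nothing. Their sum is therefore feasible for $(P_0)$ and has utility $G(u)$. Hence
$$G(u)\le\mathcal V_0(v_0)=J_1(\psi,\lambda)+J_2(\psi,\lambda)\le\mathcal V_1(v_1^*)+\mathcal V_2(v_2^*)=G(v_1^*).$$
At $u=v_1^*$ both inequalities are equalities. The first equality shows that every such sum solves $(P_0)$. The second shows that $s_1(\psi,\lambda)$ and $s_2(\psi,\lambda)$ solve their subproblems. This proves (i) and the description of all solutions. Assertions (ii)–(vi) are the components of the sum, since $\psi_1^*=0$, $X_1^*(T)=0$, $c_2^*=0$ and $\varphi=\pi X$.

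If $u$ also maximizes $G$, the corresponding sum is optimal and its consumption costs $u$. Thus $u=v_1^*$.

Finally, convex combinations of feasible strategies are feasible, so $\mathcal V_1$, $\mathcal V_2$ and $G$ are concave. A concave function is non-decreasing to the left of a critical point and non-increasing to its right. The projection of that point onto $\Lambda$ therefore maximizes $G$, which gives (3.6). ∎

## B Proofs for Section 4

*Proof of Corollary 4.1.* (a) We have $C_2(0,\infty)=\hat v$. For $\psi>0$,
$$C_2(\psi,\infty)=\hat v+\psi\Big(F_0-\mathbb E\big[Z(T)\min\{F,\underline V/\psi\}\big]\Big).$$
The expectation increases to $q$ as $\psi\downarrow0$. So some $\psi$ gives a value below $\hat v$ exactly when $q>F_0$.

(b) The printed division maximizes $G$ on the subinterval $[v_1^{\min},v_0-\hat v]$ of $\Lambda$. This subinterval contains the unique maximizer $v_1^*$ exactly when $v_2^*\ge\hat v$. In that case Proposition 3.3 applies. Otherwise the printed division has value below $G(v_1^*)=\mathcal V_0(v_0)$, so (i) fails.

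(c) Here the printed division is $(v_1^{\min},\hat v)$. For $\lambda<\infty$, put $\delta:=C_1(0,\lambda)-v_1^{\min}$. Since $\gamma\ne0$, each $Z(t)$ with $t>0$ takes arbitrarily small values with positive probability, so $\delta>0$. By continuity, $\delta\to0$ as $\lambda\to\infty$. Inequality (A.3) with $x=\underline c$ gives
$$\mathcal V_1(v_1^{\min}+\delta)-\mathcal V_1(v_1^{\min})\ge\lambda\delta.$$
By (a), $\hat v$ is interior to the domain of the finite concave function $\mathcal V_2$. Thus $\mathcal V_2$ is Lipschitz near $\hat v$, with some constant $L$. For large $\lambda$,
$$G(v_1^{\min}+\delta)-G(v_1^{\min})\ge(\lambda-L)\,\delta>0,$$
so the printed division is not optimal. ∎
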